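\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\sT}{\mathsf T}
\newcommand{\sP}{\mathsf P}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Critical Window for Recovering a Hidden Community}
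\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community of $K$ indices is hidden in a symmetric $n\times n$ matrix whose
entries have law $P$ inside the community and law $Q$ elsewhere. Hajek, Wu and
Xu located the thresholds for weak and exact recovery up to factors $1+o(1)$
and left the boundary open. We give necessary and sufficient conditions, with
no gap, for every community size. They hold under a two-sided exponential
moment assumption, which covers the Gaussian case and all bounded log
likelihood ratios. In these two cases we determine the whole weak recovery
transition. The optimal expected fraction of the community that is recovered is
\[
\Phi\left(\frac{\binom K2D(P\|Q)-\log\binom nK+r}
{\sqrt{\binom K2\var_P(\log\frac{dP}{dQ})}}\right)+o(1),
\]
where $r$ is computed from the Bethe functional at two fixed points of density
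evolution. In the Gaussian case $r$ is negligible for $K\le n^{1/5-\delta}$ and
is much larger than the window for $K\ge n^{1/5+\delta}$.
\end{abstract}

\section{Introduction}

A basic task in the analysis of pairwise data is to find a small set of objects
that interact with each other in an unusual way. We study its statistical
limits in the following model, as formulated in \cite{HWX}.

\begin{definition}[Hidden Community Model]
The community $C^*$ is a uniformly random $K$-subset of $[n]$. Given $C^*$, the
observations $(A_{ij})_{i<j}$ are independent. Their law is $P$ if
$\{i,j\}\subset C^*$ and $Q$ if not.
\end{definition}

The parameters $K,P,Q$ are known and may vary with $n$. We always assume
$K\ge2$ and $\limsup K/n<1$. The main examples are the \emph{Bernoulli case}
$P=\Bern(p)$, $Q=\Bern(q)$ (planted dense subgraph) and the \emph{Gaussian
case} $P=N(\mu,1)$, $Q=N(0,1)$ (submatrix localization).

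\begin{definition}[Exact and Weak Recovery]
Exact recovery is possible if some estimator has $\PP\{\widehat C=C^*\}\to1$.
Let $\ov_n$ be the maximum of $\E|\widehat C\cap C^*|/K$ over estimators with
$|\widehat C|=K$. Weak recovery is possible if $\ov_n\to1$.
\end{definition}

Hajek, Wu and Xu \cite{HWX} showed that weak recovery is governed by whether
the ratio $(K-1)D(P\|Q)/\log(n/K)$ stays above or below $2$. Exact recovery
involves a second condition of the same type. They proposed the boundary cases
as a problem for future work, and we solve that problem here.

At the boundary the outcome is random. Depending on the entries inside $C^*$,
either almost all or almost none of the community can be recovered. A natural
guess is that recovery succeeds when the log likelihood of $C^*$ exceeds
$\log\binom nK$. The guess is right for small communities but can fail for
large ones, because the many sets close to $C^*$ together carry far more
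posterior weight than $C^*$ does. We compute the logarithm of this weight, and
of the weight of the sets far from $C^*$, with an error smaller than the width
$\sqrt{K\log(n/K)}$ of the window.

\subsection{Related Work}

Later work has strengthened the converse of \cite{HWX} to ``all-or-nothing''
statements, for Gaussian noise in \cite{BMR,NZ} and for subgraphs planted with
$p=1$ in \cite{MNSSZ}; see also \cite{LPRZ}. Hou and Liu \cite{HL} treat
general weights and general hidden graphs. These results concern parameters
outside the critical window.

The closest work is that of Chen and Guo \cite{CG} on planted independent sets,
where $p=0$ and $q=n^{-1+\delta}$. They locate the transition to second order
for $0<\delta<1/3$ and obtain a Gaussian profile for $1/4<\delta<1/3$. The sets
near $C^*$ shift the threshold in their model too. There the likelihood of
$C^*$ is deterministic and $D(Q\|P)=\infty$, so their setting is disjoint from
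ours. For the planted bisection model, conditions without a gap are due to
Mossel, Neeman and Sly \cite{MNS}. Our local condition for exact recovery is
modeled on theirs.

Several ideas in the proofs come from elsewhere. The Bethe functional and its
two competing fixed points appear in Montanari's cavity prediction for a
community of linear size in a sparse graph \cite{Mon15}. Our interpolation is
of the type used in \cite{Gue,FL,CKPZ}. Decorrelating a posterior by a little
side information goes back to \cite{Mon08}. Combining an approximate fixed
point equation with a contraction follows Talagrand's treatment of diluted
models \cite{Tal}, and contraction measured by a convex potential is used in
\cite{ACGP}. The final formula resembles the normal approximation in channel
coding \cite{PPV}. What is added here is a precision finer than the window,
valid at the point where the two phases coexist.

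\paragraph{Notation}
Put $\rho=K/n$, $\ell=\log(n/K)$, $D=D(P\|Q)$, $L=\log\frac{dP}{dQ}$,
$\zeta=e^L-1$ and $\chi=\E_Q\zeta^2$. We write $\bar u=1-u$, $h$ for the binary
entropy, and $\Phi$ for the standard normal distribution function. For a
measure $\alpha$ on $[0,1]$, $\alpha(g)=\int g(u)\,\alpha(du)$. Let $e(S)$ be
the sum of $L(A_{ij})$ over the pairs in $S$, and let
$e(i,S)=\sum_{j\in S\setminus\{i\}}L(A_{ij})$. Positive constants $c,C$ may
change from line to line, and estimates hold for large $n$.

\section{Overview of Main Results}

\subsection{Assumptions and Background on Density Evolution}

Let $\psi_P(\lambda)=\log\E_Pe^{\lambda L}$ and
$\psi_Q(\lambda)=\log\E_Qe^{\lambda L}$.

\begin{assumption}\label{ass}
Both divergences are positive and finite, and there is a constant $C$ such that
for all $n$ and all $\lambda\in[-1,1]$,
\[
\psi_P(\lambda)\le(\lambda+C\lambda^2)D(P\|Q),\qquad
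\psi_Q(\lambda)\le(-\lambda+C\lambda^2)D(Q\|P).
\]
\end{assumption}

This is Assumption 2 of \cite{HWX} with the first inequality extended from
$[-1,0]$ to $[-1,1]$. The extension controls the upper tail of $L$ under $P$,
and it does not follow from the hypotheses of \cite{HWX}. It does hold in both
main families treated there: the Gaussian case with any $\mu$, and bounded $L$.

Under Assumption \ref{ass}, Theorem 1 and Section 3 of \cite{HWX} show that
weak recovery is possible if
\begin{equation}\label{eq:hwx}
KD\to\infty\quad\text{and}\quad\liminf (K-1)D/\ell>2,
\end{equation}
and only if \eqref{eq:hwx} holds with $\ge$ in place of $>$. After passing to
subsequences, the one undecided case is the \emph{critical} one:
\[
\ell\to\infty,\qquad (K-1)D/\ell\to2 .
\]
We call a critical community \emph{small} if $K\le e^{\sqrt\ell}$ and
\emph{large} otherwise.

For $v\in[0,1]$ let $Q_v=\bar vQ+vP$, and set
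\[
f(v)=D(Q_v\|Q),\qquad \ip\alpha\beta=\iint f(uv)\,\alpha(du)\beta(dv).
\]
A \emph{measurement of strength $v$} of a bit is a sample from $Q_v$ if the bit
is $1$, and from $Q$ if it is $0$. Strengths are always observed. Suppose a
$\Bern(\rho)$ bit is measured independently with a possibly random list of
strengths $\mathbf v=(v_j)$, giving values $B_j$. The likelihood ratio and the
posterior probability are
\[
R=\prod_j\bigl(1+v_j\zeta(B_j)\bigr),\qquad u=\frac{\rho R}{\bar\rho+\rho R}.
\]
Let $\nu[\mathbf v]$ be the law of $u$. For a law $\pi$ on $[0,1]$, density
evolution is the map $\sT\pi=\nu[\mathbf v]$, where $\mathbf v$ consists of
$n-2$ independent samples from $\pi$. Using $n-1$ samples instead, define
\[
\cB(\pi)=n\,\E\log(\bar\rho+\rho R)-\binom n2\ip\pi\pi,\qquad
\cH(\pi)=\E h(u).
\]
For large communities, Lemma \ref{lem:fix} shows that
$\pi_0=\lim_j\sT^j\delta_\rho$ and $\pi_1=\lim_j\sT^j\Bern(\rho)$ exist. Put
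\[
r_0=\cB(\pi_0),\qquad r_1=\cB(\pi_1)-\binom n2\rho^2D+nh(\rho),\qquad
r=r_1-r_0 .
\]
For small communities put $r=0$.

\subsection{Weak Recovery}

Define
\[
W=e(C^*)-\log\binom nK,\qquad \Delta=\binom K2D-\log\binom nK+r,\qquad
\sigma^2=\binom K2\var_P(L).
\]
Up to a constant, $W$ is a sum of $\binom K2$ independent copies of $L$ under
$P$.

\begin{theorem}\label{thm:weak}
Suppose Assumption \ref{ass} holds and the parameters are critical. Weak
recovery is possible if and only if $W+r\to+\infty$ in probability. If
$D=O(1)$, which is automatic for large communities, or in the Gaussian case,
\begin{equation}\label{eq:main}
\ov_n=\Phi(\Delta/\sigma)+o(1).
\end{equation}
\end{theorem}

\begin{remark}
By Lemma \ref{lem:fix}, $|r|\le K\rho^c$, and stopping density evolution after
$j$ steps changes $r$ by $O(K\ell\rho^{cj})$. So for $K\le n^{1-\delta}$ a
bounded number of steps gives the center of the window.
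\end{remark}

\begin{corollary}[Bernoulli case]
If $\log\frac pq$ and $\log\frac{\bar p}{\bar q}$ are bounded and the
parameters are critical, then \eqref{eq:main} holds with
$\sigma^2=\binom K2p\bar p\log^2\frac{p\bar q}{q\bar p}$. Weak recovery is
possible if and only if $\Delta/\sqrt{K\ell}\to\infty$.
\end{corollary}

\begin{corollary}[Gaussian case]\label{cor:gauss}
If $K=o(n)$ and $(K-1)\mu^2/\ell\to4$, then \eqref{eq:main} holds with
$D=\mu^2/2$ and $\sigma^2=\binom K2\mu^2$. For large communities,
$r=K\rho^{1/8+o(1)}$. Hence, for fixed $\delta>0$, $r/\sigma\to0$ if
$K\le n^{1/5-\delta}$, and $r/\sigma\to\infty$ if $K\ge n^{1/5+\delta}$.
\end{corollary}

\subsection{Exact Recovery}

Let $\cE_m=\int\min\{K\,dP^{\otimes m},(n-K)\,dQ^{\otimes m}\}$. Thus $\cE_m/n$
is the Bayes error for classifying one index from its entries with $m$ known
members of the community.

\begin{theorem}\label{thm:exact}
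Suppose Assumption \ref{ass} holds. For any sequence of parameters, critical or
not, exact recovery is possible if and only if
\[
W\to+\infty\ \text{in probability}\qquad\text{and}\qquad\cE_{K-1}\to0 .
\]
\end{theorem}

Section \ref{sec:prelim} collects preliminaries. Sections \ref{sec:weak} and
\ref{sec:exact} prove Theorems \ref{thm:weak} and \ref{thm:exact}, and the
appendix proves Corollary \ref{cor:gauss}. We make no claim that the estimators
are efficient.

\section{On the Assumption and the Fixed Points}\label{sec:prelim}

For $z>0$ and $|\lambda|\le1$, comparing power series gives
$z^\lambda-1-\lambda\log z\le\lambda^2(z+z^{-1}-2)$. Multiplying by
$z=1+v\zeta$ and integrating, we get
\begin{equation}\label{eq:mgf}
\E_Q(1+v\zeta)^{1+\lambda}\le1+\lambda f(v)+\lambda^2v^2\chi .
\end{equation}
If $L$ is bounded then $\chi=O(D)$, so \eqref{eq:mgf} and its version with
$P,Q$ exchanged verify Assumption \ref{ass}. Next, $f(0)=f'(0)=0$, $f(1)=D$,
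and
\begin{equation}\label{eq:f}
0\le f''(v)=\E_Q\frac{\zeta^2}{1+v\zeta}\le\frac\chi{\bar v},\qquad
f(v)\le\chi v^2,\qquad
0\le vD-f(v)\le\chi\bar v\log\frac1{\bar v}\le\chi v\sqrt{\bar v}.
\end{equation}
The bound on $vD-f(v)$ follows by comparing second derivatives.

\begin{lemma}\label{lem:clt}
Under Assumption \ref{ass}, $\var_P(L)\le CD$ and $\psi_Q\le CD$ on $[-1,2]$.
If moreover the parameters are critical and $D=O(1)$, then $\chi\asymp D$,
$\sigma\asymp\sqrt{K\ell}$, and $(W-\E W)/\sigma$ is asymptotically standard
normal.
\end{lemma}
\begin{proof}
The variance bound follows by letting $\lambda\to0$. The bound on $\psi_Q$
follows from $\psi_Q(1+\lambda)=\psi_P(\lambda)$ and $D(Q\|P)\asymp D$
\cite[Lemma 2]{HWX}. Now let $D=O(1)$. Then $\chi$ and $\E_P(e^{-L}-1)^2$ are
$O(D)$. With $Y=D-L$ and a large constant $B$, splitting at $Y=B$ gives
\[
D\le e^D-1=\E_P[e^Y-1-Y]\le e^B\var_P(L)+Ce^{-B}\E_P(e^{-L}-1)^2 .
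\]
Hence $\var_P(L)\ge cD$. Also $\E_P|L|^3\le C\E_P[e^L+e^{-L}-2]=C\chi$. The
Berry--Esseen bound is therefore $O((K^2D)^{-1/2})$.
\end{proof}

In the rest of this section the community is large, so $K\chi\asymp\ell$. For a
signed measure $\alpha$ on $[0,1]$ define the seminorm
\[
\|\alpha\|=\frac1\rho\int_0^1\frac{|\alpha((u-y)_+)|}{\bar y^{3/2}}\,dy
=\frac1\rho\sup\bigl\{\alpha(g):g(0)=g'(0)=0,\ |g''(u)|\le\bar u^{-3/2}\bigr\}.
\]
Since $(u-y)_+\le u\bar y$, a positive measure has
$\|\alpha\|\le2\alpha(u)/\rho$. Taylor's formula in both variables gives
\begin{equation}\label{eq:kernel}
f(uv)=\int_0^1\!\!\int_0^1 2\,\E_Q\Bigl[\frac{\zeta^2}{(1+yz\zeta)^3}\Bigr]
(u-y)_+(v-z)_+\,dy\,dz .
\end{equation}
As $1+yz\zeta\ge\sqrt{\bar y\bar z}$, it follows that
\begin{equation}\label{eq:bil}
|\ip\alpha\beta|\le2\chi\rho^2\|\alpha\|\|\beta\| .
\end{equation}
For $b\in\{0,1\}$ put $\err_b(\nu)=\nu(u|u-b|)/\rho$ and
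$\omega(\nu)=\nu(u^2\sqrt{\bar u})/\rho$. Let $\E_1$ denote expectation given
that the bit is $1$. If $\nu$ is the law of a posterior $u$ with mean $\rho$,
then $\err_b(\nu)=\E_1|u-b|$ and $\omega(\nu)\le\sqrt{\err_b(\nu)}\le1$.

\begin{lemma}\label{lem:one}
Let the posterior of a bit have law $\nu$. Let $\nu*\alpha$ be its law after
one more measurement, whose strength is independent with law $\alpha$. Then
$\alpha\mapsto\nu*\alpha$ preserves the convex order, and
\[
\|\nu*\alpha-\nu*\beta\|\le\chi\rho\,\omega(\nu)\|\alpha-\beta\| .
\]
\end{lemma}
\begin{proof}
From posterior $u$ and strength $v$, the new posterior is
$u'=u(1+v\zeta)/(1+uv\zeta)$. The mean of $g(u')$ is
$\tilde g(v)=\E_Q[(1+uv\zeta)g(u')]$. We have $\tilde g'(0)=0$ and
\[
\tilde g''(v)=\E_Q\bigl[\zeta^2u^2\bar u^2(1+uv\zeta)^{-3}g''(u')\bigr].
\]
So $\tilde g$ is convex if $g$ is. Also $1-u'=\bar u/(1+uv\zeta)$ and
$1+uv\zeta\ge\bar v$. Hence $|g''(x)|\le\bar x^{-3/2}$ for all $x$ implies
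$|\tilde g''(v)|\le\chi u^2\sqrt{\bar u}\,\bar v^{-3/2}$. Integrate over $\nu$.
\end{proof}

Call a list \emph{$b$-regular} if $\E\sum v_j=(1+o(1))K$,
$\E\sum v_j|v_j-b|=o(K)$, and the list consists of independent blocks, each an
i.i.d.\ sample or a sample without replacement from a fixed list.

\begin{lemma}\label{lem:reg}
For a $0$-regular list, $\E_1R=\rho^{-o(1)}$. For a $1$-regular list and a
small constant $\lambda>0$, $\E_1(\bar u/u)^\lambda\le\rho^{\lambda/2}$. In
both cases $\err_b(\nu[\mathbf v])\le\rho^c$.
\end{lemma}
\begin{proof}
Exponential moments for sampling without replacement are at most those for
sampling with replacement \cite[Theorem 4]{Hoe}. For $b=0$ this gives
$\E_1R\le\exp(\chi\E\sum v_j^2)$, and we use $u\le2\rho R$. For $b=1$,
\eqref{eq:f} gives $\E\sum f(v_j)=(2+o(1))\ell$. By \eqref{eq:mgf},
$\E_1(\rho R)^{-\lambda}\le\exp((-\lambda+C\lambda^2+o(1))\ell)$.
\end{proof}

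\begin{lemma}\label{lem:fix}
The limits $\pi_0,\pi_1$ exist and are fixed points of $\sT$ with
$\err_b(\pi_b)\le\rho^c$. The value of $\cB$ at the $j$-th iterate is
$\cB(\pi_b)+O(K\ell\rho^{cj})$. Moreover,
\begin{gather}
\pi_b(f)=\rho D(b+O(\rho^c)),\qquad
\ip{\pi_b}{\pi_b}=\rho^2D(b+O(\rho^c)),\label{eq:pif}\\
|r_0|\le K\rho^{1-o(1)},\qquad
0\le n\cH(\Bern(\rho))\le r_1\le n\cH(\pi_1)\le K\rho^c .\label{eq:r}
\end{gather}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:reg}, $\sT$ preserves the weakly compact set of laws with
mean $\rho$ and $\err_b\le1/\ell$. Replacing strengths one at a time and using
Lemmas \ref{lem:one} and \ref{lem:reg}, we see that $\sT$ contracts $\|\cdot\|$
on this set by a factor $\rho^c$. The iterates are Cauchy, and by Fatou's lemma
they converge to any weak limit point. Now \eqref{eq:pif} follows from
\eqref{eq:f}.

A measurement of strength $v$ of a bit with posterior $u$ raises the expected
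log likelihood ratio of the data by $f(uv)$. Along a segment
$\pi^x=\pi+x\alpha$ we therefore have
\begin{equation}\label{eq:dB}
\tfrac{d}{dx}\cB(\pi^x)=n(n-1)\ip{\sT\pi^x-\pi^x}{\alpha}.
\end{equation}
With \eqref{eq:bil} this gives the rate of convergence of $\cB$.

For $\pi_0$, the first term of $\cB$ lies between $0$ and $n\rho^2\E_1R$. The
second is at most $K^2\chi\err_0(\pi_0)^2$ in absolute value. Lemma
\ref{lem:reg} thus bounds $r_0$. With $\beta=\Bern(\rho)$, the identity
$\E\log(\bar\rho+\rho R)=(n-1)\rho\,\pi(f)-h(\rho)+\cH(\pi)$ gives
\[
\cB(\pi)-\binom n2\rho^2D+nh(\rho)=n\cH(\pi)-\binom n2\ip{\pi-\beta}{\pi-\beta}.
\]
The law $\beta$ is maximal in the convex order $\preceq$, and the kernel in
\eqref{eq:kernel} is positive. So $r_1\le n\cH(\pi_1)$. This is at most
$K\rho^c$ because $h(u)\le Cu(\bar u/u)^\lambda$. Finally, the iterates
$\beta_j=\sT^j\beta$ decrease. On the segment from $\beta_j$ to $\beta_{j+1}$
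we have $\sT\pi^x\preceq\beta_{j+1}\preceq\pi^x$, so \eqref{eq:dB} is
nonnegative. Hence $\cB(\pi_1)\ge\cB(\beta)$, which is the lower bound on $r_1$.
\end{proof}

\section{Weak Recovery in the Critical Window}\label{sec:weak}

The parameters are critical throughout this section. By passing to subsequences
we may assume that the community is always small or always large.

\subsection{Auxiliary Models}

A \emph{model} consists of a random set $X\subset[n]$ with prior $\mathrm{pr}$,
and data $\cO$ made of conditionally independent measurements. A measurement
$o$ has a support $\partial o$ of one or two indices, a strength $v_o$
independent of $X$, and a value $B_o$. It measures the bit
$\mathbf 1\{\partial o\subset X\}$. Define
\begin{gather*}
\cL(S)=\sum_{\partial o\subset S}\log(1+v_o\zeta(B_o)),\qquad
Z=\sum_S\mathrm{pr}(S)e^{\cL(S)},\qquad\Lambda=\log Z,\\
W=\cL(X)+\log\mathrm{pr}(X),\qquad J=\Lambda-W .
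\end{gather*}
The posterior probability of the true set is $e^{-J}$. Also $Z$ is the
likelihood ratio of the data against pure noise, so $\PP\{Z\le y\}\le y$.

The original model $\cM_*$ has $X=C^*$ and one measurement of strength $1$,
called an \emph{edge}, on every pair. Its $W$ is the one in Theorem
\ref{thm:weak}. For large communities we also use models $\cM_b(s,a)$, where
$b\in\{0,1\}$, $s\in[0,1]$, $t=1-s$, and $a$ is an integer. In $\cM_b(s,a)$,
independently:
\begin{itemize}
\item each index belongs to $X$ with probability $\rho$;
\item each edge is present with probability $t$;
\item each index has $n-1$ measurements of its own with strengths drawn from
$s\pi_b+t\delta_0$, and $a$ more of strength $1$.
\end{itemize}
Put $\eta=e^{-\ell^{1/4}}$ and $M(s)=\min\{sK/10,K^{3/4}\}$. Note that
$\eta=K^{-o(1)}$ for large communities. The model is \emph{admissible} if
$s\ge1/(\eta\sqrt K)$ and $0\le a\le M(s)$. Its $W$ has mean
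\begin{equation}\label{eq:EW}
\E W=t\binom n2\rho^2D+s(n-1)K\pi_b(f)+aKD-nh(\rho).
\end{equation}
Uniformly over admissible models,
\begin{equation}\label{eq:W}
\E W+r=\Delta+(2b-1+o(1))sK\ell+aKD,\qquad\var(W)=O(K\ell^2).
\end{equation}
The first claim follows from \eqref{eq:pif} and Stirling's formula. The second
is checked, independently of everything else, in Step 4 of Section
\ref{sec:interp}. By \eqref{eq:r}, both $r$ and $\Delta$ are $o(K\ell)$.

Let $\epsilon=\eta^3$ for large communities and $\epsilon=1/K$ for small ones.
Let $X^\circ$ be a sample from the posterior, independent of $X$ given $\cO$.
The two phases are the events
\[
\cN_0=\{|X\cap X^\circ|<\epsilon|X|\},\qquad
\cN_1=\{|X\setminus X^\circ|<\epsilon|X|\}.
\]
The proof rests on three lemmas. The last two concern large communities.

\begin{lemma}[Two phases]\label{lem:two}
In $\cM_*$, $\PP(\cN_0\cup\cN_1)\to1$. In an admissible $\cM_b(s,a)$ this
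probability is $1-O(1/K)$, and $\PP(\cN_b)=1-O(1/K)$ if $s\ge1/2$.
\end{lemma}

\begin{lemma}[Comparison]\label{lem:comp}
Let $s\ge1/(\eta\sqrt K)$ and $d_s=\ell^{1/4}\eta sK$. Let each of $\cM,\cM'$
be $\cM_*$ or an admissible model with first parameter at most $s$. There is a
coupling under which, with probability $1-o(1)$,
\[
\cN_0\Rightarrow\Lambda\le\Lambda'+d_s,\qquad\cN_1\Rightarrow J\le J'+d_s .
\]
Here unprimed objects refer to $\cM$. The probability is $1-O(1/K)$ if neither
model is $\cM_*$.
\end{lemma}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $1/(\eta\sqrt K)\le s_0\le1$. Suppose that every admissible $\cM_b(s,a)$
with $s\ge s_0$ satisfies
\begin{equation}\label{eq:H}
\PP(\cN_b^c)\le\ell/(s^2K).
\end{equation}
Let $a_0=\lfloor M(s_0)/2\rfloor$. In $\cM_0(s_0,a_0)$, $\Lambda$ has mean
$r_0+O(\eta s_0K)$ and variance $O(K)$. In $\cM_1(s_0,a_0)$, $J$ has mean
$r_1+O(\eta s_0K)$ and variance $O(K)$. The constants do not depend on $s_0$.
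\end{lemma}

\subsection{Proof of Theorem \ref{thm:weak}}

Let $E$ be an event determined by $(C^*,A)$, and let
$v_i=\PP(\{i\in C^*\}\cap E\mid A)$. For every estimator,
\[
\sum_{i\in\widehat C}v_i\le\Bigl(K\sum_iv_i^2\Bigr)^{1/2}
\le\bigl(K\,\E[|C^*\cap X^\circ|\mathbf 1_E\mid A]\bigr)^{1/2}.
\]
Since $X^\circ$ is itself an estimator, Lemma \ref{lem:two} gives
\begin{equation}\label{eq:ov}
\PP(\cN_1)-o(1)\le\ov_n\le\PP(E^c)+\PP(E\cap\cN_1)^{1/2}+o(1).
\end{equation}
In particular, $\ov_n=\PP\{W+r>0\}+o(1)$ as soon as
\begin{equation}\label{eq:goal}
\PP(\cN_1\,\triangle\,\{W+r>0\})\to0 .
\end{equation}

\paragraph{Large communities}
Let $s_*=\max\{1/(\eta\sqrt K),4|\Delta|/(K\ell)\}$, which is $o(1)$. We prove
\eqref{eq:H} for all $s\ge s_*$ by induction on dyadic scales. Lemma
\ref{lem:two} covers $s\ge1/2$. Let $s_*\le s<1/2$, and suppose \eqref{eq:H}
holds for all parameters at least $2s$.

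Let $\cM$ be $\cM_*$ or an admissible model with parameter $s$. Apply Lemma
\ref{lem:comp}, in both directions, to $\cM$ and each of the two models of
Lemma \ref{lem:interp} with $s_0=2s$. For $x\ge2d_{2s}$, Chebyshev's inequality
then shows that in $\cM$,
\[
\Lambda\ge r_0-x,\quad J\ge r_1-x,\quad
\cN_0\Rightarrow\Lambda\le r_0+x,\quad\cN_1\Rightarrow J\le r_1+x .
\]
The exceptional probability is at most $\ell/(2s^2K)+O(K/x^2)$, plus the
failure probabilities from Lemma \ref{lem:comp}. Since $W=\Lambda-J$,
\begin{equation}\label{eq:dich}
\cN_0\Rightarrow W+r\le2x,\qquad\cN_1\Rightarrow W+r\ge-2x .
\end{equation}
For $\cM=\cM_b(s,a)$ take $x=sK$. We have $|\Delta|\le sK\ell/4$ and
$aKD\le(1/5+o(1))sK\ell$. So \eqref{eq:W} gives $(2b-1)(W+r)\ge sK\ell/3$ with
probability $1-O(1/(s^2K))$. Together with \eqref{eq:dich} this excludes
$\cN_{1-b}$. By Lemma \ref{lem:two}, $\PP(\cN_b^c)\le(\ell/2+C)/(s^2K)$ with
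$C$ independent of $s$. This closes the induction.

Now take $\cM=\cM_*$, $s=s_*$ and $x=2d_{2s_*}$. Then \eqref{eq:dich} holds
with probability $1-o(1)$, and
$x=O(\ell^{1/4}\sqrt K)+o(|\Delta|)=o(\sigma+|\Delta|)$. By Lemma
\ref{lem:clt}, $W+r$ is asymptotically $N(\Delta,\sigma^2)$, so
$\PP\{|W+r|\le2x\}\to0$. This proves \eqref{eq:goal}, hence \eqref{eq:main},
and with it the criterion for weak recovery.

\paragraph{Small communities}
Here $\cN_1=\{X^\circ=C^*\}$ and $\cN_0=\{X^\circ\cap C^*=\emptyset\}$. Let $Y$
be the contribution to $Z$ of the sets disjoint from $C^*$. It is independent
of $W$, and $\E Y\le1$. By Lemma \ref{lem:two},
\begin{equation}\label{eq:small}
Z=(1+o_P(1))(e^W+Y),\qquad\PP(\cN_1\mid C^*,A)=e^W/Z .
\end{equation}
So $W\to\infty$ implies weak recovery.

Conversely, suppose weak recovery is possible. Then \eqref{eq:ov}, with $E$ the
sure event, gives $Ye^{-W}\to0$ in probability. Suppose $\PP\{W\le y\}\ge c$
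along a subsequence, for some fixed $y$. By independence, $Y\to0$ in
probability along it. Since $K^2=o(n)$, $Y$ is $1-o(1)$ times the likelihood
ratio $Z'$ of the model with $n-K$ indices, evaluated on pure noise. By bounded
convergence, for every fixed $z$,
\[
\PP_{\rm planted}\{Z'\le z\}=\E_{\rm noise}[Z'\mathbf 1\{Z'\le z\}]\to0 .
\]
But \eqref{eq:small} also holds in that model, since its proof uses only
criticality and $\log K=o(\ell)$. The $W$ of that model differs in law from
ours by a shift of $o(1)$. So $\PP_{\rm planted}\{Z'\le z\}\ge c/2$ for large
$z$, a contradiction.

If $D=O(1)$, or in the Gaussian case, $W$ is asymptotically normal with
$\sigma\to\infty$. Then $|W|\to\infty$ in probability. Now \eqref{eq:small},
$\E Y\le1$ and $\PP\{Z\le y\}\le y$ give \eqref{eq:goal}. \qed

\subsection{Proofs of Lemmas \ref{lem:two} and \ref{lem:comp}}

The pairs $(X,\cO)$ and $(X^\circ,\cO)$ have the same law. At a cost $O(1/K)$
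in the auxiliary models, and at no cost in $\cM_*$, we may assume that $|X|$
and $|X^\circ|$ are within $\epsilon K$ of $K$. We may likewise assume that the
value taken by $|X|$ has prior probability at least $K^{-2}$.

\begin{proof}[Proof of Lemma \ref{lem:two}]
Condition on $X$ and let $k=|X|$. For $I\subset X$ put $j=|I|$, $x=j/k$ and
$d=x\bar x+\epsilon$. The variable $\cL(I)-x\cL(X)$ has mean
\[
-tDk^2x\bar x/2\le-(t-o(1))x\bar xK\ell .
\]
Measurements inside $I$ enter it with coefficient $\bar x$, and the others with
coefficient $-x$. The expected total strength inside $X$ at any one index is
$O(K)$. By \eqref{eq:mgf}, or by Assumption \ref{ass} for small communities,
its centered log moment generating function is at most
$C\lambda^2x\bar xK\ell$ on $[0,1]$. Also
\[
\log\binom{k'}j=O(dK\log(e/\epsilon))=o(dK\ell)
\qquad\text{for }j\le k',\ |k'-K|\le\epsilon K .
\]
A union bound shows that, except with probability $O(Ke^{-c\epsilon K\ell})$,
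every $I\subset X$ satisfies
\[
\cL(I)\le x\cL(X)-tx\bar xK\ell+dK\ell/20 .
\]

Given the measurements inside $X$, the mean of $e^{\cL(S)}$ is
$e^{\cL(S\cap X)}$. A uniform $k'$-set meets $X$ in $j$ points with probability
at most $\binom kj\binom{k'}j/\binom nj$. By log-concavity,
$\binom nj\ge\binom nk^x$, and $\binom nk^{-1}\le K^2\mathrm{pr}(X)$. We also
have $Z\ge e^W$ and $\PP\{Z\le y\}\le y$. Markov's inequality now gives, with
an exceptional probability of the same form, that for every $j$ the sets of
allowed size with $|S\cap X|=j$ have posterior mass at most
\[
\exp\bigl(xW-W_+-tx\bar xK\ell+dK\ell/8\bigr).
\]
If $t\ge1/2$ and $x\in[\epsilon,1-\epsilon]$, then $d\le3x\bar x$, and the
exponent is at most $-\epsilon K\ell/16$. If $s\ge1/2$, then \eqref{eq:W} gives
$(2b-1)W\ge0.4K\ell$ with probability $1-O(1/K)$. In that case, for
$|x-b|\ge\epsilon$ we have $d\le2|x-b|$, and the exponent is at most
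$-0.15\,\epsilon K\ell$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
If the priors agree, take $X=X'$. Otherwise take $X,X'$ to be initial segments
of one random ordering of $[n]$. Then $T=X\triangle X'$ has size
$O_P(\sqrt K)$, and we may assume $|T|\le sK/4$. Choose the strengths in the
two models independently. Call an edge \emph{shared} if it is present in both
models and avoids $T$. Give shared edges equal values, and draw all other
values conditionally independently.

Each of $X,X',X^\circ$ is independent of the strengths. By Chernoff bounds, the
following holds with probability $1-O(1/K)$. The pairs absent from at least one
model form a graph of maximum degree $O(sK)$ inside $X$, and also inside
$X^\circ$. In each model, every index of $X\cup X'\cup X^\circ$ has
single-index measurements of total strength $O(sK)$.

\emph{The event $\cN_0$.} Let $Z_{\rm far}$ be the part of $Z$ with
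$|S\cap X|<\epsilon|X|$. Then $\PP(\cN_0,\ Z>KZ_{\rm far})\le1/K$. Let
$Z_{\rm sh}$ be the sum defining $Z$, taken over $S\subset[n]\setminus T$, with
the product prior and the shared edges only. For $S$ in $Z_{\rm far}$, the
unshared measurements inside $S\cap X$ have total strength $O(\epsilon sK^2)$.
Each contributes a factor with mean $1+v_o^2\chi$, and all other unshared
factors have mean $1$. Either prior is at most $K$ times the product prior.
Averaging over the unshared values,
\[
\E Z_{\rm far}\le KZ_{\rm sh}e^{C\epsilon sK\ell}.
\]
Next let $Z''$ be the sum over $S\subset[n]$, with the product prior, that uses
those edges of $\cM'$ whose pairs are also present in $\cM$. Then
$Z''\ge\bar\rho^{|T|}Z_{\rm sh}$. Also $\E[Z''/Z']\le1$, because $Z''$ has mean
$1$ under pure noise. Two applications of Markov's inequality give
$\Lambda\le\Lambda'+O(\log K+\epsilon sK\ell+|T|)$ on $\cN_0$, which suffices.

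\emph{The event $\cN_1$.} Given $(\cO,X^\circ)$, compare the true law of
$(X,X',\cO')$ with the following trial law.
\begin{enumerate}
\item Draw the sizes of $T\cap X^\circ$ and $T\setminus X^\circ$ uniformly from
$\{0,\dots,\lfloor K/4\rfloor\}$, and then draw these two sets uniformly.
\item By a fair coin, let $Y=X^\circ\cup T$ or $Y=X^\circ\setminus T$. Under the
true law we make the first choice exactly when $X\subset X'$.
\item Draw the strengths of $\cM'$ and copy the shared edges. Draw each other
value from $Q_{(1-\sqrt\epsilon)v_o}$ if $\partial o\subset Y$, and from $Q$
otherwise.
\item Draw $X'$ from the posterior of $\cM'$, and put $X=X'\triangle T$.
\end{enumerate}
The density of the trial law with respect to the true law has mean at most $1$.
So with probability at least $1-1/K$,
\[
J-J'\le\log(2K)+\log\Pi_1+\log\Pi_3 ,
\]
where $\Pi_i$ is the ratio of true to trial densities in step $i$.

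Let $m=|T|$ and $j=|T\setminus X^\circ|$. The trial probability of $T$ is at
least $[K^2\binom{|X^\circ|}{m-j}\binom{n-|X^\circ|}j]^{-1}$. If
$T\cap X=\emptyset$, its true probability is at most $\binom{n-|X|}m^{-1}$, so
$\Pi_1\le K^2C^m$. If $T\subset X$, its true probability is at most
$\binom{|X|}m^{-1}$, so $\Pi_1\le K^2C^me^{j\ell}$. In this case $j$ has
conditional mean at most $\epsilon m$ on $\cN_1$. Thus
$\log\Pi_1\le O_P(\sqrt K)$ on $\cN_1$, and $\Pi_1\le K^2$ if the priors agree.

The conditional mean of $\Pi_3$ is the product of the factors $1+\chi_o^2$,
where $\chi_o^2$ is the chi-square divergence of the true from the trial law of
an unshared value. We use $\chi^2(Q_x\|Q_w)\le(x-w)^2\chi/\bar w$. Measurements
inside both $X'$ and $Y$ have $\chi_o^2\le\sqrt\epsilon\,v_o\chi$ and total
strength $O(sK^2)$. Those inside exactly one have
$\chi_o^2\le v_o\chi/\sqrt\epsilon$. Their total strength on $\cN_1$ is
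$O(\epsilon sK^2)$, since $X'\triangle Y$ avoids $T$ and has size
$O(\epsilon K)$. The rest have $\chi_o^2=0$. So
$\log\Pi_3\le\log K+C\sqrt\epsilon\,sK\ell=o(d_s)$ on $\cN_1$, except with
probability $1/K$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:interp}}\label{sec:interp}

We write $\kappa$ for any positive sequence that is $O(\ell^{-j})$ for every
$j$, uniformly in $s$ and $a$. Examples are $\rho^c$, $\eta^c$ and $K^{-c}$.
Fix $b$, put $\pi=\pi_b$, and consider an admissible $\cM_b(s,a)$ satisfying
\eqref{eq:H}. Put $p_s=\ell^2/(s^2K)\le\kappa$.

Let $u_i=\PP(i\in X\mid\cO)$, $\mathbf u=(u_i)$ and
$\widehat\pi=\frac1n\sum_i\delta_{u_i}$. With $\mathbf u$ held fixed, form a
list $\mathbf v$ by keeping each $u_i$ with probability $t$, and adding $n-1$
samples from $s\pi+t\delta_0$ and $a$ ones. Let $\nu=\nu[\mathbf v]$. This is a
random law determined by $\cO$. Here $\E_1$ denotes expectation given
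$1\in X$. If $Y$ is a function of $\cO$ that is symmetric in the indices, then
$\E_1Y=\E[Y|X|/K]$.

Call $\widehat\pi$ \emph{typical} if
$|\widehat\pi(u)/\rho-1|+\err_b(\widehat\pi)\le1/\ell$. The quantity
$K\err_b(\widehat\pi)$ is the conditional mean of $|X\cap X^\circ|$ for $b=0$,
and of $|X\setminus X^\circ|$ for $b=1$. By \eqref{eq:H},
$\err_b(\widehat\pi)$ is at most $2\epsilon$ plus a nonnegative variable of
mean $O(\ell/(s^2K))$. Also $\widehat\pi(u)/\rho=\E[|X|\mid\cO]/K$. Hence
\begin{equation}\label{eq:typ}
\PP\{\widehat\pi\text{ is not typical}\}\le Cp_s,\qquad
\E_1|u_1-b|=\E\err_b(\widehat\pi)\le\kappa .
\end{equation}

\begin{lemma}\label{lem:contr}
If $\widehat\pi$ is typical, then $\err_b(\nu)\le\kappa$ and
$\|\nu-\pi\|\le\kappa(\|\widehat\pi-\pi\|+K^{-1/4})$. If $s=1$, then
$\|\nu-\pi\|\le\kappa K^{-1/4}$ always.
\end{lemma}
\begin{proof}
Condition on the number of kept $u_i$ and the number of samples from $\pi$.
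Their sum is within $n^{3/4}$ of $n$, except with probability $O(n^{-1/2})$,
which can be absorbed in the bounds. The kept $u_i$ form a sample without
replacement. Replace them one at a time by samples from $\pi$. Then remove the
$a$ ones, and adjust the length to $n-2$. The final law is $\sT\pi=\pi$. Every
list on the way is $b$-regular, so Lemma \ref{lem:reg} applies to it.

Consider the replacement of the $(k+1)$-st kept value, the later ones having
been replaced already. Given the first $k$ values, its law is the empirical law
$\widehat\pi_k$ of the other $n-k$. The variance of
$\widehat\pi_k((u-y)_+)$ is at most $2\rho\bar y^2/(n-k)$. By Minkowski's
inequality, $\E\|\widehat\pi_k-\widehat\pi\|^2\le C/(\rho(n-k))$. Lemma
\ref{lem:one} and Cauchy--Schwarz bound the cost of this replacement by
\[
C\chi\rho^{1+c}\bigl(\|\widehat\pi-\pi\|+(\rho(n-k))^{-1/2}\bigr).
\]
The sum over $k$ is at most $\kappa(\|\widehat\pi-\pi\|+K^{-1/2})$. Removing
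the ones costs $Ca\chi\rho^c$, and adjusting the length costs
$Cn^{3/4}\chi\rho^{1+c}$. Both are at most $\kappa K^{-1/4}$.
\end{proof}

Let $g_0(u)=u+\bar u\log\bar u$, so that $g_0''=1/\bar u$. The function
$m(a)=n\chi\,\E g_0(u_1)$ is nondecreasing in $a$ and is $O(\ell)$. For
$a\ge2$ put
\[
\theta=\theta(a)=m(a+2)-m(a-2)+\chi .
\]
Let $w$ be the posterior probability of $\{1,2\}\subset X$ with the edge
$\{1,2\}$ left out. Let $U\sim\pi$ be independent of everything else.

\begin{lemma}[Cavity estimates]\label{lem:cav}
Each of the quantities
\[
\frac{|\E f(w)-\E\ip\nu\nu|}{\chi\rho^2},\qquad
\frac{|\E f(u_1U)-\E\ip\nu\pi|}{\chi\rho^2},\qquad
\E\|\widehat\pi-\nu\|^2
\]
is at most $\kappa\sqrt\theta+C\theta$.
\end{lemma}
\begin{proof}
\emph{Decorrelation.} Let $V=\{1\}$ or $\{1,2\}$, and let $\cF$ consist of the
measurements that avoid $V$. Put $u_j'=\PP(j\in X\mid\cF)$ for $j\notin V$, and
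$u_j'=0$ for $j\in V$. Let $\sP$ be the law, given $\cF$ and $V\subset X$, of
the measurements touching $V$ other than the edge $\{1,2\}$. We pad these with
pure noise edges indexed by $V\times V$, each present with probability $t$. For
a vector $\mathbf x$, let $\sP_{\mathbf x}$ be the product law in which a
present edge $(i,j)\in V\times[n]$ has law $Q_{x_j}$, and the single-index
measurements are as under $\sP$. Let $H$ be the Hellinger distance between
$\sP$ and $\sP_{\mathbf u}$. We claim that
\begin{equation}\label{eq:hell}
\chi\,\E\sum_j\Bigl(\sqrt{\bar u_j}-\sqrt{\bar u'_j}\Bigr)^2\le C\theta,
\qquad\E H^2\le C\theta ,
\end{equation}
and that the same bounds hold under $\E_1$ when $V=\{1\}$.

Given the label of an index in $V$, its edges can be simulated from one
measurement of strength $1$ at each other index. So for $j\notin V$, $\cF$ is
at least as informative as the full model with parameter $a-2$. Adding to $\cF$
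any measurements touching $V$, with or without conditioning on the labels of
$V$, is at most as informative as the full model with parameter $a+2$. For any
posteriors $u_j''$ obtained in this way,
\[
\chi\sum_{j\notin V}\E\,\mathsf b(u_j'',u_j')
=\chi\sum_{j\notin V}\E[g_0(u_j'')-g_0(u_j')]\le\theta ,
\]
where $\mathsf b$ is the Bregman divergence of $g_0$. We have
$(\sqrt{\bar x}-\sqrt{\bar y})^2\le\mathsf b(x,y)$, which gives the first
bound. The Bregman divergence of $f$ is $D(Q_x\|Q_y)$, which is at most
$\chi\mathsf b(x,y)$ by \eqref{eq:f}. The chain rule therefore gives
$\E D(\sP\|\sP_{\mathbf u'})\le2\theta$. The Fisher information of the family
$(Q_v)$ is $f''\le\chi/\bar v$, so the squared Hellinger distance between $Q_x$
and $Q_y$ is at most $\chi(\sqrt{\bar x}-\sqrt{\bar y})^2$. The second bound
now follows from the triangle inequality. For $\E_1$, use that $\cF$ is
independent of $\{1\in X\}$, and that for $j\ne1$, $u_j$ lies between $u'_j$
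and $\PP(j\in X\mid\cO,1\in X)$.

\emph{Test functions.} Let $w_V$ be $u_1$ or $w$, according to $V$. Suppose
$\phi(u)$ is $1$-Lipschitz as a function of $\sqrt{\bar u}$. Put
\[
\tau'=\E[\phi(w_V)\mid\cF,V\subset X],\qquad
\tau=\rho^{-|V|}\int x\phi(x)\prod_{i\in V}\nu(dv_i),
\quad\text{where }x=\prod_{i\in V}v_i .
\]
We claim that
\begin{equation}\label{eq:test}
|\tau-\tau'|\le CH\bigl(\sqrt{\err_b(\nu)}+H\bigr).
\end{equation}
Let $R_1,R_2,R_{12}$ be the densities against pure noise of the two marginals
of $\sP$ and of $\sP$ itself. The odds of $w_V$ are $\rho R_1/\bar\rho$ or
$\rho^2R_{12}/(\bar\rho^2+\rho\bar\rho(R_1+R_2))$. Define $\tilde w$ by the
same formula with $\sP_{\mathbf u}$ in place of $\sP$. Then
$\tau'=\sP(\phi(w_V))$ and $\tau=\sP_{\mathbf u}(\phi(\tilde w))$. Let $\Theta$
be the absolute difference of the two log odds, capped at $1$. Since
$\min\{1,|\log x|\}\le3|\sqrt x-1|$, we have $\|\Theta\|_2\le CH$, with norms
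taken under $\sP_{\mathbf u}$.

The logarithm of $z(u)=|\sqrt{\bar u}-\sqrt{\bar b}|$ is $1$-Lipschitz in the
log odds of $u$. Hence
\[
|\phi(w_V)-\phi(\tilde w)|\le|z(w_V)-z(\tilde w)|
\le C\Theta z(\tilde w)+\Theta^2,\qquad
\|z(\tilde w)\|_2^2\le2\err_b(\nu).
\]
We may assume $\phi(b)=0$, so that $|\phi|\le z\le1$. Then Cauchy--Schwarz
gives $|(\sP-\sP_{\mathbf u})(\phi(w_V))|\le2H\|z(w_V)\|_2+H^2$. These bounds
prove \eqref{eq:test}.

By \eqref{eq:typ}, Lemma \ref{lem:contr} and \eqref{eq:hell}, the right side of
\eqref{eq:test} has mean at most $\kappa\sqrt\theta+C\theta$. This holds under
$\E$, and also under $\E_1$ if $V=\{1\}$. By \eqref{eq:f}, the functions
$f(u)/(\chi u)$ and $\E f(uU)/(\chi\rho u)$ have derivatives in
$[0,\bar u^{-1/2}]$. So they are $2$-Lipschitz in $\sqrt{\bar u}$, and the
first two estimates of the lemma follow.

\emph{The empirical law.} Take $V=\{1\}$, $y\in(0,1)$ and
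$\phi(u)=(1-y/u)_+$. This function takes values in $[0,\bar y]$ and is
$(2\sqrt{\bar y}/y)$-Lipschitz in $\sqrt{\bar u}$. Put
$\Gamma=\frac1K\sum_j(u_j-y)_+$, and define $\Gamma'$ likewise from
$\mathbf u'$. Let $Y=\Gamma-\tau=(\widehat\pi-\nu)((u-y)_+)/\rho$. By symmetry
$\E[Y\Gamma]=\E_1[Y\phi(u_1)]$, so
\[
\E Y^2=\E_1[Y(\phi(u_1)-\tau)]+\E[Y\tau(|X|/K-1)].
\]
The last term is at most $\frac12\E Y^2+\bar y^2/(2K)$. Since $\Gamma'-\tau'$
is $\cF$-measurable, it is orthogonal to $\phi(u_1)-\tau'$ under $\E_1$. So the
first term equals
\begin{equation}\label{eq:two}
\E_1[(\tau'-\tau)(Y+\phi(u_1)-\tau')]
+\E_1[(\Gamma-\Gamma')(\phi(u_1)-\tau')].
\end{equation}
Let $\Sigma=\frac1K\sum_j(u_j+u_j')$. Jensen's inequality and binomial moment
bounds give $\E_1[\Sigma^2;\Sigma>3]=O(1/K)=O(\theta)$. As
$|Y+\phi(u_1)-\tau'|\le\bar y(\Sigma+2)$, the first part of \eqref{eq:two} is
at most $\bar y^{3/2}y^{-1}(\kappa\sqrt\theta+C\theta)$.

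At most $K\Sigma/y$ indices contribute to $\Gamma-\Gamma'$. Each contributes at
most $\frac2K\sqrt{\bar y}\,|\sqrt{\bar u_j}-\sqrt{\bar u_j'}|$. So
$\E_1(\Gamma-\Gamma')^2\le C\theta\bar y/y$ by \eqref{eq:hell}. By
\eqref{eq:typ},
\[
\E_1(\phi(u_1)-\tau')^2\le\E_1(\phi(u_1)-\phi(b))^2\le\kappa\bar y^{3/2}/y .
\]
Altogether $\E Y^2\le\bar y^{5/4}y^{-1}(\kappa\sqrt\theta+C\theta)$.
Minkowski's inequality finishes the proof, because $\bar y^{-7/8}y^{-1/2}$ is
integrable.
\end{proof}

We can now prove Lemma \ref{lem:interp}. By Lemma \ref{lem:contr}, a typical
$\widehat\pi$ satisfies
$\|\widehat\pi-\pi\|+\|\nu-\pi\|\le3\|\widehat\pi-\nu\|+\kappa K^{-1/4}$. The
left side is always at most $6+2\widehat\pi(u)/\rho$. Since $\theta\ge1/K$,
Lemma \ref{lem:cav} and \eqref{eq:typ} give
\begin{equation}\label{eq:close}
\E\bigl(\|\widehat\pi-\pi\|+\|\nu-\pi\|\bigr)^j
\le C(\kappa\sqrt\theta+\theta)^{j/2}+Cp_s,\qquad j=1,2 .
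\end{equation}

\paragraph{Step 1: $\theta$ is small on average}
Fix $s\ge s_0$ and write $M=M(s)$, so that $\sqrt K\le M\le K^{3/4}$. The
sequence $y(a)=m(a)-n\chi\pi(g_0)$ is nondecreasing, and
$|y(a)|\le K\chi\E\|\widehat\pi-\pi\|$. Put $\theta_0=y(a+2)-y(a-2)$. For
$2\le a\le M$, \eqref{eq:close} gives
\[
|y(a)|\le\theta_0^{1/4}+C\ell\theta_0^{1/2}+y_0,\qquad y_0=K^{-1/4}+C\ell p_s .
\]
Let $x\ge2y_0$. The values of $a$ with $x\le|y(a)|\le2x$ form two intervals,
and on them $\theta_0\ge c\min\{x^4,x^2/\ell^2\}$. Telescoping, and using
$|y|=O(\ell)$, shows that there are at most $C(x^{-3}+\ell^2/x)$ such values.
Summing over dyadic levels gives the same bound for the number of $a$ with
$|y(a)|\ge x$. This is less than $M/10$ when $x=2y_0+CM^{-1/3}$. By
monotonicity, $|y|\le x$ on $[M/4,3M/4]$. Telescoping once more, the average of
$\theta(a)$ over $a\in[0.3M,0.7M]$ is at most
\begin{equation}\label{eq:theta}
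Cx/M+\chi\le C\ell^3\sqrt K/M^2 .
\end{equation}

\paragraph{Step 2: derivatives}
Let $F(s,a)=\E\Lambda$ in $\cM_b(s,a)$, and put
\[
G(s,a)=F(s,a)-\cB(\pi)-s\binom n2\ip\pi\pi-an\,\pi(f).
\]
Then $G(1,0)=0$. As in \eqref{eq:dB},
\[
-\partial_sG=\binom n2\bigl[\E f(w)-2\E f(u_1^-U)+\ip\pi\pi\bigr],
\]
where $u_1^-$ leaves out one of the $n-1$ measurements at index $1$. By Lemma
\ref{lem:one}, the laws of $u_1^-$ and $u_1$ are within $2\chi\rho$. So
replacing $u_1^-$ by $u_1$ changes the right side by $O(\ell^2)$. By Lemma
\ref{lem:cav} the bracket is then $\E\ip{\nu-\pi}{\nu-\pi}$, up to an error
$\chi\rho^2(\kappa\sqrt\theta+C\theta)$.

To increase $a$, add the $n$ new measurements one at a time. By convexity of
$f$, $F(s,a+1)-F(s,a)$ lies between the values of $n\E f(u_1)$ at $a$ and at
$a+1$. Each differs from $n\pi(f)$ by at most the corresponding value of
$K\chi\E\|\widehat\pi-\pi\|$.

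By \eqref{eq:bil}, \eqref{eq:close}, \eqref{eq:theta} and Jensen's inequality,
the following bounds hold on average over $a\in[0.31M,0.69M]$:
\begin{equation}\label{eq:der}
|\partial_sG|\le\frac{\kappa K^{5/4}}M+\frac{C\ell^3}{s^2},\qquad
|G(s,a+1)-G(s,a)|\le\frac{\kappa K^{1/8}}{\sqrt M}+\frac{C\ell^3}{s^2K}.
\end{equation}

\paragraph{Step 3: integration}
Extend $G$ piecewise linearly in $a$, and let
$\widetilde G(s)=3\int_{1/3}^{2/3}G(s,xM(s))\,dx$. By \eqref{eq:der},
\[
|\widetilde G'(s)|\le\frac{\kappa K^{5/4}}{M(s)}
+\frac{\kappa K^{5/8}}{\sqrt s}\mathbf 1\{s<10K^{-1/4}\}+\frac{C\ell^3}{s^2}.
\]
The integral of this over $[s_0,1]$ is at most $\kappa\sqrt K$. At $s=1$ the
law of $u_1$ is $\nu$, so Lemma \ref{lem:contr} gives
$|G(1,a)|\le\kappa aK^{-1/4}\le\kappa\sqrt K$. By \eqref{eq:der},
$G(s_0,\cdot)$ varies by at most $\kappa\sqrt K$ on $[M/3,2M/3]$. Hence
$|G(s_0,a_0)|\le\kappa\sqrt K$.

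For $b=0$, \eqref{eq:pif} now gives
$\E\Lambda=r_0+O(\kappa\sqrt K+\rho^cs_0K\ell)$. For $b=1$, subtracting
\eqref{eq:EW} gives
\[
\E J=r_1+G(s_0,a_0)+s_0\binom n2\bigl[\ip\pi\pi-2\rho\pi(f)+\rho^2D\bigr]
+a_0\bigl(n\pi(f)-KD\bigr),
\]
and \eqref{eq:pif} yields the same error. This error is $O(\eta s_0K)$.

\paragraph{Step 4: variances}
Group the label of each index $i$ with the randomness of the measurements whose
smallest index is $i$. By the Efron--Stein inequality, the variance of
$\Lambda$, $J$ or $W$ is at most $n\E Y^2$, where $Y$ is the change caused by
adding index $1$ to the model on the other indices. Let $R$ be the likelihood
ratio for $\{1\in X\}$ of the measurements touching $1$, given the remaining
data $\cF$. Let $R^X$ be the same ratio given the other labels. For $\Lambda$,
$Y=\log(\bar\rho+\rho R)=\log(\bar\rho/\bar u_1)$. For $W$, $Y$ equals
$\log\bar\rho$ if $1\notin X$, and $\log(\rho R^X)$ if $1\in X$. For $J$ it is
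the difference of these two.

The event $1\notin X$ contributes $O(\rho)$ to $\E Y^2$, because
$\bar u\log^2\bar u\le Cu$. Next,
\[
\E_1R\le\E_1R^X\le e^{C\ell},\qquad\E_1[1/R^X]=\E_1[R/R^X]=1 .
\]
So in all three cases $\E_1e^{|Y|}\le e^{C\ell}$, and therefore
$\E_1Y^4=O(\ell^4)$. This proves $\var(W)=O(K\ell^2)$ without using
\eqref{eq:H}.

It remains to show $\PP(|Y|>2\mid1\in X)\le\kappa$ in the two cases of the
lemma, since then $\E_1Y^2=O(1)$. For $\Lambda$ and $b=0$ this follows from
\eqref{eq:typ}. For $J$ and $b=1$ we have $Y=-\log u_1-\imath$ with
$\imath=\log(R^X/R)$, and \eqref{eq:typ} handles the first term. The mean
$\E_1\imath$ is the conditional mutual information between the other labels and
the edges at $1$. Hence
\[
\E_1\imath\le\sum_{j\ne1}\E[u_j'D-f(u_j')]\le\kappa .
\]
The last step uses \eqref{eq:f} and \eqref{eq:typ} in $\cM_1(s_0,a_0-1)$, which
is no more informative than $\cF$. Apply Markov's inequality to the nonnegative
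variable $\imath+e^{-\imath}-1$, whose mean is $\E_1\imath$. This gives
$\PP(|\imath|>1\mid1\in X)\le\kappa$. \qed

\section{Exact Recovery without a Gap}\label{sec:exact}

Write $\cE=\cE_{K-1}$ and $\gamma=\log\frac{n-K}K$. If $S_m$ is a sum of $m$
independent copies of $L$, then
\begin{equation}\label{eq:E}
\cE_m=K\,\E_P\min\{1,e^{\gamma-S_m}\}=(n-K)\,\E_Q\min\{1,e^{S_m-\gamma}\}.
\end{equation}
The sequence $\cE_m$ is nonincreasing. The bound
$\int\min\{dP^{\otimes k},dQ^{\otimes k}\}\ge\frac12e^{-kD}$
\cite[Lemma 2.6]{Tsy} gives $\cE_m\le2e^{kD}\cE_{m+k}$. In particular,
$\cE\to0$ implies $KD\to\infty$. When $KD\to\infty$, Chebyshev's inequality and
$\log\binom nK=K(\ell+O(1))$ give
\begin{equation}\label{eq:Wfirst}
W=K\bigl[(1+o_P(1))(K-1)D/2-\ell\bigr].
\end{equation}
By passing to subsequences we assume that $(K-1)D/\ell$ has a limit
$\vartheta\in[0,\infty]$.

\subsection{The Sufficient Condition}

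\begin{lemma}\label{lem:up}
If weak recovery is possible and $\cE\to0$, then exact recovery is possible.
\end{lemma}
\begin{proof}
Let $\delta$ be a small constant. We show that, with probability tending to
one, $C^*$ is the unique maximizer of $e(S)-\gamma|S|$ among all sets with
$|S\triangle C^*|\le\delta K$. Maximizing within distance $\delta K/2$ of a
weak estimate then returns $C^*$.

If the claim fails, choose $S\ne C^*$ that does at least as well as $C^*$, with
$k=|S\triangle C^*|$ minimal. Put $I=S\cap C^*$, $T=C^*\setminus S$ and
$T'=S\setminus C^*$. By minimality, $e(i,S)\le\gamma$ for $i\in T$ and
$e(j,S)\ge\gamma$ for $j\in T'$. For fixed $T,T'$, the indicator of these
inequalities is at most
\[
\prod_{i\in T}\min\{1,e^{\gamma-e(i,I)}\}\bigl(1+e^{-e(i,T')}\bigr)
\prod_{j\in T'}\min\{1,e^{e(j,I)-\gamma}\}\bigl(1+e^{e(j,T')}\bigr).
\]
The minima are independent of each other and of the remaining factors. Their
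means are given by \eqref{eq:E}, with $\cE_{|I|}\le2e^{kD}\cE$. The remaining
factors expand into $2^k$ terms. Each is a product of at most $k^2$ independent
variables $e^{\lambda L}$ under $Q$, with $\lambda\in\{-1,0,1,2\}$. By Lemma
\ref{lem:clt}, each term has mean at most $e^{Ck^2D}$. Summing over $T$ and
$T'$, the failure probability is at most
\[
\sum_{1\le k\le\delta K}\bigl(C\cE e^{CkD}/k\bigr)^k .
\]

The base is log-convex in $k$, so it suffices to show that it tends to $0$ at
$k=1$ and at $k=\delta K$. We may assume $\delta K\ge1$. Weak recovery forces
$\gamma\le(1/2+o(1))(K-1)D$. By \eqref{eq:E} and Assumption \ref{ass},
$\cE\le Ke^{-cKD}$. For small $\delta$ this settles $k=\delta K$. It also
settles $k=1$ when $D>1$, since then $\cE e^{CD}\le KDe^{-cKD/2}$. When
$D\le1$, use $\cE\to0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:exact}]
By Lemma \ref{lem:up} it is enough to obtain weak recovery. Since
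$W\to\infty$, \eqref{eq:Wfirst} gives $\vartheta\ge2$. If $\vartheta>2$, use
\eqref{eq:hwx}. If $\vartheta=2$ and the community is small, use Theorem
\ref{thm:weak}. If it is large, then $S_{K-1}=(2+o_P(1))\ell$ under $P$, so
\eqref{eq:E} gives $\cE\ge K\rho^{1+o(1)}$. Hence $K\le\rho^{-1-o(1)}$, and
\eqref{eq:r} gives $r\ge-K\rho^{1-o(1)}\ge-o(\sigma)$. By Lemma \ref{lem:clt},
$W\to\infty$ means $\E W/\sigma\to\infty$. So $\Delta/\sigma\to\infty$, and
Theorem \ref{thm:weak} applies.
\end{proof}

\subsection{The Necessary Condition}

If exact recovery is possible, the posterior probability of $C^*$ tends to $1$.
That is, $J\to0$ in probability. The next lemma does not use Assumption
\ref{ass}.

\begin{lemma}
If exact recovery is possible, then $\cE\to0$.
\end{lemma}
\begin{proof}
Suppose $\cE\ge2c$ along a subsequence, where $c<1$. Let $x$ be the least
number with $KP[S_{K-1}\le x]\ge c$. Since
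$\cE\le KP[S_{K-1}<x]+(n-K)Q[S_{K-1}\ge x]$, we also have
$(n-K)Q[S_{K-1}\ge x]\ge c$.

Let $N$ count the $i\in C^*$ with $e(i,C^*)\le x$, and let $p=P[S_{K-1}\le x]$.
Each indicator is a symmetric function of $K-1$ independent entries. So its
conditional mean given one entry has variance at most $p/(K-1)$. Two indicators
share exactly one entry, and this variance is their covariance. Thus
$\var(N)\le2Kp$, and $\PP\{N>0\}\ge c/(c+2)$.

Let $i_0$ minimize $e(i,C^*)$ over $C^*$. Given the entries inside $C^*$, the
variables $e(j,C^*\setminus\{i_0\})$ for $j\notin C^*$ are independent. One of
them is at least $x$ with probability at least $1-e^{-c}$. If also $N>0$,
exchanging $i_0$ and $j$ does not lower the likelihood, so $J\ge\log2$. This is
a contradiction.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:exact}]
It remains to show that $W\to\infty$. Weak recovery forces $KD\to\infty$ and
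$\vartheta\ge2$. If $\vartheta>2$, use \eqref{eq:Wfirst}. If $\vartheta=2$ and
the community is small, use Theorem \ref{thm:weak}. If it is large, then
$W=\Lambda-J$ is bounded below in probability, because $\PP\{Z\le y\}\le y$.
It is also asymptotically normal with $\sigma\to\infty$. Hence $W\to\infty$ in
probability.
\end{proof}

\appendix
\section{Proof of Corollary \ref{cor:gauss}}

By \eqref{eq:r}, it suffices to show that $n\cH(\Bern(\rho))$ is at least, and
$n\cH(\pi_1)$ is at most, $K\rho^{1/8+o(1)}$.

With strengths from $\Bern(\rho)$, the number of strengths equal to $1$ is
$(1+o(1))K$ with probability tending to one. Given such a number, and given
that the bit is $1$, $\log R$ is normal with mean $(2+o(1))\ell$ and variance
$(4+o(1))\ell$. So $u\le1/2$ with conditional probability $\rho^{1/8+o(1)}$.
Since $h(u)\ge u\mathbf 1\{u\le1/2\}$, the lower bound follows.

For the upper bound let $g(v)=\E_Q(1+v\zeta)^{3/4}-1$. From
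$h(u)\le Cu(\bar u/u)^{1/4}$ we get
\[
n\cH(\pi_1)\le CK\exp\bigl(\ell/4+(n-1)\pi_1(g)\bigr).
\]
Here $g(0)=g'(0)=0$ and $|g''(v)|\le\chi\bar v^{-3/2}$. Since
$\pi_1\preceq\Bern(\rho)$,
\[
\|\pi_1-\Bern(\rho)\|=\tfrac4\rho\,\pi_1(\sqrt{\bar u}-\bar u)
\le4\sqrt{\err_1(\pi_1)}=o(1).
\]
Therefore $(n-1)\pi_1(g)=K(e^{-3\mu^2/32}-1)+o(\ell)=-3\ell/8+o(\ell)$, as
required. Finally $r/\sigma=\sqrt K\rho^{1/8+o(1)}$, which gives the change of
behavior at $K=n^{1/5}$. \qed

\end{document}
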